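# Finite-Sample Valid and Efficient Dimension Reduction via Adaptive Slicing under Conditional Normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choosing the slices of a response from the data raises two questions: how accurately can the central subspace then be estimated, and how can a confidence statement be attached to the estimate? We answer both when the predictor vector, given the sufficient indices, is normal with a linear mean and a constant covariance. Normal predictors satisfy this condition under every link, including discontinuous and noiseless ones. We choose the slices by maximizing a penalized trace of estimated Fisher information. Inverting two conditional tests gives a confidence region with guaranteed coverage whenever the sample size $n$ exceeds the number $p$ of predictors, without sample splitting. Suppose further that the link is fixed, the indices have finite fourth moments, $p/n\to0$, and the tuning parameters lie in an explicit range. Then the structural dimension is selected consistently, the estimator attains the information bound, and the region lies asymptotically within the efficient Wald ellipsoid. No smoothness or coverage condition is needed. A matching lower bound shows that knowing the link would not improve the constant, and that $p/n\to0$ is necessary unless the information is infinite in every direction.

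**Key words and phrases:** Central subspace, confidence region, Fisher information, minimax constant, structural dimension, trace maximization.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear indices that carry everything it says about a response $Y\in\mathbb R$. Its target is the central subspace $\mathcal S_{Y|X}$, the smallest subspace with a basis $\beta$ for which $Y$ and $X$ are independent given $\beta^\top X$ (Cook (1998)). The dimension $d$ of this subspace is called the structural dimension.

The best-known estimators, the sliced inverse regression (SIR; Li (1991)) and the sliced average variance estimation (SAVE; Cook and Weisberg (1991)), compute moments of $X$ within slices of $Y$. Zhu, Zhu and Feng (2010) and Cook and Zhang (2014) pool several slicing schemes. Wang (2022) instead selects one, by maximizing a penalized trace with a dynamic program. His consistency theory concerns a finitely supported response, fixed $p$, known $d$, and a true scheme defined by location or by scale. He points out that a forward regression has no such scheme. He also leaves open the joint treatment of location and scale, the effect of selection on the distribution of the estimator, growing $p$, and unknown $d$.

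Behind these questions lies the problem of extracting all the available information about $\mathcal S_{Y|X}$. Cook and Ni (2005) optimize within a class of estimators based on a fixed scheme, and Cook and Forzani (2009) use the likelihood of a normal inverse model. The closest efficiency result is that of Ma and Zhu (2013). They allow general predictors, but need fixed $p$ and smooth conditional distributions, and their inference is asymptotic. See also Xu et al. (2026) for single-index models. For growing $p$, Lin, Zhao and Liu (2018), Lin et al. (2021), and Huang, Tian and Lin (2023) establish consistency and minimax rates, up to constants, when the SIR kernel covers the central subspace. Damian et al. (2024) give sample-size bounds for general Gaussian single-index links, again without sharp constants.

We assume that $X$ given $\beta^\top X$ is normal, with a linear mean and a constant covariance. The joint law of the standardized indices and the response, which we call the link, is otherwise arbitrary. To each link we attach a finite $d\times d$ matrix $V$, the inverse of a possibly infinite Fisher information. We prove three results.

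1. A confidence region built from adaptively chosen slices has at least its nominal coverage for every link and every $n>p$.
2. For a fixed link whose indices have finite fourth moments, $p/n\to0$, and tuning as in Section 4.3, the procedure finds $d$. Its estimation error is, to first order, a matrix with $p-d$ independent $N(0,V/n)$ rows. The region is asymptotically contained in the corresponding Wald ellipsoid.
3. The resulting asymptotic risk, $(p-d)\operatorname{trace}(V)/n$, is minimax even among estimators that know the link.

For normal predictors, these statements place no condition on how $Y$ depends on the indices. We know of no earlier efficiency theorem for the central subspace with this scope, even for fixed $p$.

Several ingredients are borrowed. Adaptation without smoothness goes back to Stone (1975) and Bickel (1982), and the variational definition of information to Huber (1964). Our score estimate is of the type studied by Cox (1985) and Hyvärinen (2005). Scores and information matrices were used for dimension reduction by Sasaki et al. (2018) and Yao et al. (2019), and our model is related to non-Gaussian component analysis (Blanchard et al. (2006)). Exact tests with constructed regressors appear in Bartlett (1951) and Milliken and Graybill (1970). Our calibration is a rotation test (Langsrud (2005)), a relative of conditional randomization (Candès et al. (2018)). Pairing a score test with a second test that removes spurious solutions follows Kleibergen (2005). The lower bound uses group invariance in the manner of Wahl (2022).

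Section 2 introduces the model and $V$, and Section 3 defines the kernel matrix. Section 4 gives the procedure and the theorems. Examples and a discussion follow in Sections 5 and 6. The Supplementary Material, appended below, contains the proofs.

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, and $P_A$ for the orthogonal projection onto a subspace or column space $A$. Symmetric matrices are compared in the positive semidefinite order. The sample average is $\mathbb P_n$, the imaginary unit is $\iota$, and
$$q=p-d,\qquad \varepsilon=(p/n)^{1/2}.$$

## 2. The Model and Its Information Bound

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Throughout, $X$ has a density and finite second moments, and the central subspace exists, with basis $\beta$. We assume the following.

**(N)** Given $\beta^\top X$, the vector $X$ is normal, with a mean that is affine in $\beta^\top X$ and a constant covariance.

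This strengthens the usual linearity and constant variance conditions. It holds for every response when $X$ is nonsingular normal. It also holds in the normal inverse model, where it corresponds to condition (ii) in Proposition 2 of Wang (2022).

Under (N), an invertible affine change of coordinates gives
$$X=\begin{pmatrix}T\\W\end{pmatrix},\qquad \mathrm E\,T=0,\quad \operatorname{Cov}(T)=I_d,\quad W\sim N(0,I_q)\text{ independent of }(T,Y).\tag{2.1}$$
Here $T$ is the standardized index, and $W$ is the standardized residual of the remaining coordinates. The *link* is the law of $(T,Y)$.

These canonical coordinates are unknown, and serve only to state and prove results. In them, for $H\in\mathbb R^{q\times d}$, put
$$\mathcal L_H=\operatorname{span}\begin{pmatrix}I_d\\H\end{pmatrix},\qquad \ell(\mathcal L)=\tfrac12\|P_{\mathcal L}-P_{\mathcal L_0}\|_F^2 .$$
Thus $\mathcal L_0=\mathcal S_{Y|X}$, and $\ell(\mathcal L_H)=\operatorname{trace}\{H^\top H(I+H^\top H)^{-1}\}$ is the sum of the squared sines of the principal angles.

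Let $\mathcal G$ consist of the measurable functions $g(t,y)$ that are continuously differentiable in $t$, with $\nabla g=\nabla_tg$ and $g(0,\cdot)$ bounded. The information in direction $v\in\mathbb R^d$ is
$$\mathcal I(v)=\sup_{g\in\mathcal G}\big[2v^\top\mathrm E\{Tg(T,Y)-\nabla g(T,Y)\}-\mathrm E\,g(T,Y)^2\big]\in[0,\infty].\tag{2.2}$$
If $T$ has a regular conditional density $\pi(t\mid y)$, integration by parts gives $\mathcal I(v)=\mathrm E(v^\top\psi)^2$, where $\psi=T+\nabla\log\pi(T\mid Y)$. For normal predictors, $\psi$ is the ordinary score of $Y$ with respect to the index. Definition (2.2) itself needs no regularity.

**Lemma 1.** *Under (N), the set $\mathcal D=\{v:\mathcal I(v)<\infty\}$ is a linear subspace, on which $\mathcal I$ is a positive definite quadratic form.*

Let $V$ be the symmetric matrix that inverts this form on $\mathcal D$ and vanishes on $\mathcal D^\perp$. Equivalently,
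$$w^\top Vw=\sup_v\{2w^\top v-\mathcal I(v)\},\tag{2.3}$$
and the supremum is attained at $v=Vw$. Lemma 1 explains why we need no coverage condition: the information cannot vanish in any direction of the central subspace.

## 3. The Information-Trace Principle

Let $n>p$. Let $\bar x$ and $S$ be the sample mean and covariance, with divisor $n$, and put $z_i=S^{-1/2}(x_i-\bar x)$. For a candidate subspace $\mathcal L=\operatorname{span}(b)$ of dimension $k$, let $\alpha=S^{1/2}b(b^\top Sb)^{-1/2}$. Complete it to an orthogonal matrix $(\alpha,\alpha_0)$, and set
$$t_i=\alpha^\top z_i=(b^\top Sb)^{-1/2}b^\top(x_i-\bar x),\qquad r_i=\alpha_0^\top z_i .$$
The $t_i$ depend on the predictors only through $b^\top x_1,\dots,b^\top x_n$.

Fix an integer $m\ge2$. Let $h(t)\in\mathbb R^D$, with $D=\binom{m+k}{k}$, have the components
$$h_\nu(t)=e^{-|t|^2/2}\,t^\nu/\sqrt{\nu!},$$
where $\nu$ ranges over the multi-indices of degree at most $m$. Write $\nabla h$ for its $D\times k$ Jacobian. For a slice $\mathcal B$ containing a fraction $f_{\mathcal B}$ of the sample, define
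$$a_{\mathcal B}=\operatorname*{ave}_{y_i\in\mathcal B}\{h(t_i)t_i^\top-\nabla h(t_i)\},\quad 
\Gamma_{\mathcal B}=\operatorname*{ave}_{y_i\in\mathcal B}h(t_i)h(t_i)^\top,\quad 
\theta_{\mathcal B}=(\Gamma_{\mathcal B}+I/m)^{-1}a_{\mathcal B}.$$
The kernel matrix and the fitted scores of a slicing scheme $\mathcal S$ are
$$\hat M(\mathcal S)=\sum_{\mathcal B\in\mathcal S}f_{\mathcal B}\,a_{\mathcal B}^\top\theta_{\mathcal B},\qquad \psi_i=\theta_{\mathcal B}^\top h(t_i)\quad(y_i\in\mathcal B).$$
Completing the square gives
$$v^\top\hat M(\mathcal S)v=\max_{(c_{\mathcal B})}\sum_{\mathcal B\in\mathcal S}f_{\mathcal B}\{2c_{\mathcal B}^\top a_{\mathcal B}v-c_{\mathcal B}^\top(\Gamma_{\mathcal B}+I/m)c_{\mathcal B}\},\tag{3.1}$$
which is a regularized sample version of (2.2). Since $a_{\mathcal B}^\top\theta_{\mathcal B}=\theta_{\mathcal B}^\top(\Gamma_{\mathcal B}+I/m)\theta_{\mathcal B}$, we also have
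$$\mathbb P_n\psi\psi^\top\le\hat M(\mathcal S).\tag{3.2}$$

To see the connection with familiar methods, drop the ridge term and use simpler features. The choice $h=1$ gives the SIR trace. The choice $h=(1,t^\top)^\top$ gives each slice the contribution
$$f_{\mathcal B}\big[|\mu_{\mathcal B}|^2+\operatorname{trace}\{(I-\Sigma_{\mathcal B})^2\Sigma_{\mathcal B}^{-1}\}\big],$$
where $\mu_{\mathcal B}$ and $\Sigma_{\mathcal B}$ are the slice mean and covariance of the $t_i$. This adds a reweighted SAVE term to the SIR term. As $m$ grows, our features also capture the shape of the distribution within a slice.

The inner product $h(t)^\top h(t')$ is rotation invariant, so a rotation of $t$ acts on $h$ by an orthogonal matrix. A change of basis therefore rotates $t_i$ and $\psi_i$ together and conjugates $\hat M$. Consequently, the tests and the update below do not depend on the bases, and are equivariant under affine changes of $X$.

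## 4. Estimation and Inference via Adaptive Slicing

### 4.1. Penalized trace maximization

Using the responses alone, divide their range into $K$ intervals, called bins, each containing data. A slice is a union of consecutive bins. Following Wang (2022), for a given candidate we select
$$\hat{\mathcal S}=\operatorname*{argmax}_{\mathcal S}\Big[\operatorname{trace}\hat M(\mathcal S)-\frac{\log n}{n}\,kD\,|\mathcal S|\Big],\tag{4.1}$$
with a fixed rule for ties. The criterion is additive over slices, so dynamic programming searches all $2^{K-1}$ schemes with $O(K^2)$ ridge fits.

From now on, $\hat M$ and $\psi_i$ refer to $\hat{\mathcal S}$. Let $\mathbf T$, $\mathbf R$, and $\boldsymbol\Psi$ have rows $t_i^\top$, $r_i^\top$, and $\psi_i^\top$. The *update* of $\mathcal L$ is
$$\mathcal L^+=\operatorname{span}\big\{S^{-1/2}\big(\alpha+n^{-1}\alpha_0\mathbf R^\top\boldsymbol\Psi\hat M^{-1}\big)\big\}.\tag{4.2}$$
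If $\hat M$ is singular or $k\in\{0,p\}$, we put $\mathcal L^+=\mathcal L$.

### 4.2. Tests and algorithm

Let $\Pi$ project $\mathbb R^n$ onto the orthogonal complement of the constant vector and the columns of $\mathbf T$. We use a score statistic and a screening statistic:
$$Q(\mathcal L)=n\operatorname{trace}(P_{\mathbf R}P_{\Pi\boldsymbol\Psi}),$$
$$\Delta(\mathcal L)=\sup_{u=(u_1,u_2),\,y}\frac1{(1+|u|)^2}\Big|\frac1n\sum_{i=1}^nI(y_i\le y)\,e^{\iota u_1^\top t_i}\big(e^{\iota u_2^\top r_i}-e^{-|u_2|^2/2}\big)\Big|.$$
We take $Q=0$ for $k\in\{0,p\}$. Both statistics depend on $\mathbf R$ only through its column space.

Their *reference laws* are obtained by holding the $(t_i,y_i)$ fixed and replacing $n^{-1/2}\mathbf R$ with a uniformly random orthonormal frame in the range of $\Pi$. The slices need not be recomputed, because (4.1) does not involve $\mathbf R$. For $Q/n$, the reference law is the null law of Pillai's trace.

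Fix $\gamma\in(0,1)$. A candidate *passes the screen* if $\Delta$ is at most the $(1-\gamma/m)$-quantile of its reference law. It *passes the score test* if $Q$ is at most the $(1-\gamma+\gamma/m)$-quantile of its reference law.

**Algorithm 1** (Adaptive slicing by information).

1. Let $\hat d$ be the smallest dimension of a subspace that passes the screen. Take any such subspace as the pilot.
2. Solve (4.1) at the pilot.
3. Let $\hat{\mathcal L}$ be the update (4.2) of the pilot.
4. For each $k$, let $\mathcal C_k$ be the set of $k$-dimensional subspaces that pass both tests, each with its own scheme (4.1).

### 4.3. Theoretical properties

**Theorem 1.** *Assume (N) and $n>p$. For every link, every $m\ge2$, and every choice of bins based on the responses,*
$$P(\mathcal S_{Y|X}\in\mathcal C_d)\ge1-\gamma,\qquad P(\hat d\le d)\ge1-\gamma/m .$$
*The same holds if, for a fixed basis of each candidate, the slices and scores are produced by any other rule that uses only the pairs $(t_i,y_i)$.*

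Thus $\mathcal C_d$ is a confidence region when $d$ is known, $\bigcup_k\mathcal C_k$ is one when it is not, and $\hat d$ is a lower confidence bound for $d$. The last assertion covers the SIR slicing step of Wang (2022), with all cut points allowed.

For the asymptotic results, define the *mesh* as the largest sample fraction in a bin that contains two distinct response values, or zero if there is no such bin. We impose two conditions as $n\to\infty$.

**(A1)** Condition (N) holds, the link is fixed, $\mathrm E|T|^4<\infty$, $1\le d<p$, and $p/n\to0$. The affine map leading to (2.1) may vary arbitrarily with $n$.

**(A2)** We have $m\to\infty$ and $\log m=o\{\log(n/p)\}$. The mesh tends to zero, and $K=O(n^{1/2-\eta})$ for some $\eta>0$.

Condition (A2) involves nothing unknown. For example, take $m=1+\lceil\log(n/p)\rceil$. As bins, use about $n^{2/5}$ equally spaced sample quantiles and the nonempty open intervals that they delimit.

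**Theorem 2.** *Assume (A1) and (A2).*

*(i) We have $P(\hat d=d)\to1$.*

*(ii) With probability tending to one, $\hat{\mathcal L}=\mathcal L_{\hat H}$ for some $\hat H$. In the Frobenius norm,*
$$\sqrt n\,\hat H=\Xi V^{1/2}+o_P(\sqrt q),\tag{4.3}$$
*where $\Xi$ is a $q\times d$ matrix of independent standard normal variables. For fixed $p$, the rows of $\sqrt n\hat H$ are therefore asymptotically independent $N(0,V)$. If $p\to\infty$, then $n\ell(\hat{\mathcal L})/q\to\operatorname{trace}(V)$ in probability. In all cases, for every $\lambda>0$,*
$$\limsup_n\mathrm E\min\{n\ell(\hat{\mathcal L})/q,\lambda\}\le\operatorname{trace}(V).$$

*(iii) With probability tending to one, every member of $\mathcal C_{\hat d}$ has the form $\mathcal L_H$. Uniformly over these members, $\sqrt n(H-\hat H)$ is within Frobenius distance $o_P(\sqrt q)$ of the Wald ellipsoid*
$$\{FV^{1/2}:F\in\mathbb R^{q\times d},\ \|F\|_F^2\le\chi^2_{qd,1-\gamma}\}.$$

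*Parts (ii) and (iii) also hold for any other pilot $\mathcal L_{\tilde H}$ with $\|\tilde H\|_F=O_P(\varepsilon)$, even one computed from the same data.*

The next theorem shows that no choice of slices, and no other method, improves on the constant $\operatorname{trace}(V)$.

**Theorem 3.** *Fix a link with $1\le d<p$, and let $X=O(T^\top,W^\top)^\top$, with $(T,W,Y)$ as in (2.1) and $O$ an unknown orthogonal matrix. Consider $d$-dimensional estimators $\tilde{\mathcal L}$, which may depend on the link. If $\rho$ is the expected loss of such an estimator, averaged over uniformly distributed $O$, then for every $n$,*
$$\rho\ge\frac qn\operatorname{trace}(V)\,(1-2\rho)_+^2 .\tag{4.4}$$
*Moreover, if $p/n\to0$, then*
$$\lim_{\lambda\to\infty}\liminf_{n}\ \inf_{\tilde{\mathcal L}}\ \sup_O\ \mathrm E\min\{n\ell(\tilde{\mathcal L})/q,\lambda\}\ge\operatorname{trace}(V).\tag{4.5}$$

Under (A1), Theorem 2 turns (4.5) into an equality. If $V\ne0$, then (4.4) shows that consistency uniformly in $O$ requires $p/n\to0$. When $T$ is normal, $X\sim N(0,I_p)$ for every $O$, so the bound applies even when the predictor distribution is known as well.

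## 5. Examples

**Example 1. Forward regression.** Let $X$ be normal and $Y=\mu(T)+\sigma e$, with $e$ an independent standard normal error and $\sigma>0$. If $\mu$ has a continuous gradient of polynomial growth, then $V=\sigma^2[\mathrm E\{\nabla\mu(T)\nabla\mu(T)^\top\}]^{-1}$. This covers Examples 2 and 4 of Wang (2022). Although they have no true slicing scheme, the selected scheme loses no information to first order.

**Example 2. Location and scale.** Let $Y$ take finitely many values, with $T\mid Y\sim N(\mu_Y,\Sigma_Y)$. Then $\psi=T-\Sigma_Y^{-1}(T-\mu_Y)$ and $V=\{\mathrm E(\Sigma_Y^{-1})-I\}^{-1}$. The means and covariances may change together.

**Example 3. A discontinuous link.** Let $X$ be normal, $d=1$, and $Y=I(T>0)$. For $g(t,y)=y\,g_0(t)$, we have $\mathrm E(Tg-\nabla g)=g_0(0)/\sqrt{2\pi}$, which is unbounded on the unit ball of $L^2$. Hence $V=0$, and both the estimation error and the diameter of the region are $o_P(\varepsilon)$.

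**Example 4. A link invisible to moments.** Let $X$ be normal, $d=1$, and $Y$ binary with $P(Y=1\mid T)=1/2+\zeta(T)$. Choose a nonzero smooth $\zeta$ of compact support, with $|\zeta|\le1/4$, such that $\zeta(T)$ is orthogonal to all polynomials in $T$ up to a given degree of at least two. The SIR and SAVE kernels then vanish. Theorem 2 still applies, with $V^{-1}=\mathrm E[\zeta'(T)^2/\{1/4-\zeta(T)^2\}]$.

## 6. Discussion

The slicing step sees the predictors only through the candidate indices. Under (N), the remaining coordinates at the true subspace are therefore unaffected by the selection. This gives finite-sample validity, and using an information trace in place of a moment trace gives efficiency.

The results have limits. Condition (N) is stronger than the usual moment conditions, so our theory does not contain that of Ma and Zhu (2013). Coverage is uniform over links, whereas efficiency is proved for each fixed link. Theorem 2 does not cover the search over all $n-1$ cut points. Its proof uses only an upper bound on the penalty, so smaller penalties are equally efficient to first order. We have not studied finite-sample accuracy numerically.

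The slicing step, the update, and the score statistic are computable in polynomial time. The screen involves nonconvex searches, and we claim no polynomial bound for it as $p$ grows. The computational lower bounds of Damian et al. (2024) suggest that this cannot be avoided for all links. For point estimation, the screen can be skipped whenever $d$ and a pilot with error $O_P(\varepsilon)$ are available.

## Supplementary Material

By equivariance, we work in the coordinates (2.1), except in Section S7. Thus $\beta=(I_d,0)^\top$, and $\mathbf W$ has rows $W_i^\top$. Statements that are uniform over subspaces are understood in outer probability where necessary.

### S1. Proof of Lemma 1 and two related facts

Put $\Phi(a,y)=e^{|a|^2/2}\,\mathrm E\{e^{\iota a^\top T}I(Y\le y)\}$. Let $\mathcal G_0\subset\mathcal G$ consist of the functions $\sum_lI(y\in J_l)g_l(t)$, where the $J_l$ form a finite partition of $\mathbb R$ into intervals, and each $g_l$ is a finite linear combination of the $h_\nu$.

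**Lemma S1.** *(a) There is no unit vector $v$ such that $\Phi(a+sv,y)=\Phi(a,y)$ for all $a,s,y$. (b) The supremum in (2.2) can be restricted to a countable subset of $\mathcal G_0$ that does not depend on $v$.*

*Proof.* (a) For such a $v$ and all $a\perp v$,
$$\mathrm E\{e^{\iota(a+sv)^\top T}I(Y\le y)\}=e^{-s^2/2}\,\mathrm E\{e^{\iota a^\top T}I(Y\le y)\}.$$
Then $v^\top T$ is independent of $((I-vv^\top)T,Y)$. Hence $(I-vv^\top)T$ is a sufficient reduction of dimension $d-1$, a contradiction.

(b) The expression in (2.2) is continuous in the separable seminorm $(\mathrm Eg^2+\mathrm E|\nabla g|^2)^{1/2}$. It suffices to show that $\mathcal G_0$ is dense in $\mathcal G$.

Multiply $g$ by a smooth cutoff in $t$, and then mollify in $t$. By dominated convergence, we may assume that the functions $g(\cdot,y)$ are smooth and supported in one ball, with each derivative bounded uniformly in $y$. They form a bounded subset of the Schwartz space. Their Hermite expansions and the gradients of these expansions therefore converge uniformly in $(t,y)$ (Simon (1971)). This reduces the problem to finite sums $\sum c_\nu(y)h_\nu(t)$ with bounded measurable coefficients. Finally, step functions are dense in $L^2$ of the law of $Y$. ∎

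*Proof of Lemma 1.* By scaling $g$, we see that $\mathcal I(v)$ is the squared $L^2$ dual norm of the functional $g\mapsto v^\top\mathrm E(Tg-\nabla g)$. Thus $\mathcal D$ is a subspace. For $v\in\mathcal D$, the Riesz theorem gives $\psi_v$ in the $L^2$ closure of $\mathcal G$, linear in $v$, with
$$v^\top\mathrm E(Tg-\nabla g)=\mathrm E(\psi_vg)\quad(g\in\mathcal G),\qquad \mathcal I(v)=\mathrm E\psi_v^2.\tag{S.1}$$
If $\mathcal I(v)=0$, apply (S.1) to the real and imaginary parts of $e^{\iota a^\top t}I(\cdot\le y)$. This gives $v^\top\nabla_a\Phi(a,y)=0$ for all $a,y$. By Lemma S1(a), $v=0$. ∎

### S2. Proof of Theorem 1

Take $\mathcal L=\mathcal L_0$ and condition on all the $(T_i,y_i)$. Then $\mathbf T$, $\Pi$, the bins, the selected scheme, and $\boldsymbol\Psi$ are fixed.

The matrix $S$ is almost surely nonsingular, and $\mathbf R$ has the same column space as $\Pi\mathbf W$. The columns of $\Pi\mathbf W$ are independent standard normal vectors in the range of $\Pi$, so their span is uniformly distributed there. Each statistic therefore has exactly its reference law.

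The screen rejects with probability at most $\gamma/m$, and the score test with probability at most $\gamma-\gamma/m$. Whenever $\mathcal L_0$ passes the screen, $\hat d\le d$. The argument does not depend on how $\boldsymbol\Psi$ was obtained from the $(t_i,y_i)$. ∎

### S3. Conventions and Gaussian estimates

Sections S3–S6 assume (A1) and (A2). The constant $C$ may change from line to line, but does not depend on $n$, $p$, or $m$.

We write $o_*$ for any quantity whose norm is $O_P(\varepsilon^c)$ for some $c>0$. By (A2), $m^Co_*=o_*$. Since $n^{-1/2}\le\varepsilon$, we also have $n^{-c}\log n=o_*$ for every $c>0$. For matrices with $d$ columns, the operator and Frobenius norms are equivalent. For an array $e=(e_i)$, put $\|e\|_n^2=n^{-1}\sum_i\|e_i\|_F^2$.

The sum of $h_\nu^2$ over all multi-indices is one. Also, with $e_a$ the $a$th coordinate vector,
$$t_ah_\nu=\sqrt{\nu_a+1}\,h_{\nu+e_a},\qquad \partial_ah_\nu=\sqrt{\nu_a}\,h_{\nu-e_a}-\sqrt{\nu_a+1}\,h_{\nu+e_a}.$$
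Thus $|h|\le1$. For $k=d$, the functions $h$, $\nabla h$, and $h(t)t^\top$ are bounded and Lipschitz with constants at most $m^C$. Moreover, $D\le m^C$ and $\|\theta_{\mathcal B}\|\le m^C$.

We use two standard facts (Davidson and Szarek (2001); Vershynin (2018, Chap. 4)).

**(G1)** An $a\times b$ standard normal matrix has norm at most $\sqrt a+\sqrt b+s$ with probability at least $1-e^{-s^2/2}$. If $a\ge b$, all its singular values are within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$.

**(G2)** If the weights $c_i\in[-1,1]$ are independent of $\mathbf W$, then $\|\mathbb P_nc(WW^\top-I)\|=O_P(\varepsilon)$. This is Bernstein's inequality on a $1/4$-net of the unit sphere.

Together with $\mathrm E|T|^4<\infty$, they give $\|S-I\|+|\bar x|=O_P(\varepsilon)$. We also need a bound for weights that depend on $\mathbf W$.

**Lemma S2.** *With probability tending to one, simultaneously for all $c\in[0,1]^n$,*
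$$\|\mathbb P_ncWW^\top\|\le C\{\varepsilon+(\mathbb P_nc)^{1/3}\}.$$

*Proof.* Apply (G1) to each submatrix $\mathbf W_J$ with $l$ rows, taking $s^2=2l\log(en/l)+4\log n$. By a union bound, with probability at least $1-1/n$, all of them satisfy
$$n^{-1}\|\mathbf W_J\|^2\le C\{\varepsilon+(l/n)^{1/2}\}.$$
Put $\delta=\mathbb P_nc$. At most $n\delta^{2/3}$ weights exceed $\delta^{1/3}$, and their rows contribute at most $C(\varepsilon+\delta^{1/3})$. The other rows contribute at most $\delta^{1/3}\|\mathbf W\|^2/n\le C\delta^{1/3}$. ∎

### S4. The screen

Define $\mathcal N=\{H:\|H\|_F\le m^2\varepsilon\}$.

**Lemma S3.** *With probability tending to one, no subspace of dimension less than $d$ passes the screen, and every $d$-dimensional subspace that passes equals $\mathcal L_H$ for some $H\in\mathcal N$.*

*Proof. Step 1: a maximal inequality.* Put $w(u)=(1+|u|)^{-2}$. Let $(\xi_i,y_i)$ be independent pairs, not necessarily identically distributed, with $\sum_i\mathrm E|\xi_i|^2\le np$. Write $F_i(u,y)=I(y_i\le y)e^{\iota u^\top\xi_i}$. We claim that
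$$\mathrm E\sup_{u,y}w(u)\Big|\frac1n\sum_i\{F_i(u,y)-\mathrm EF_i(u,y)\}\Big|\le C\varepsilon.\tag{S.2}$$
First consider the unweighted supremum over $|u|\le r$. Symmetrize with random signs $\sigma_i$, condition on the data, and sort by $y_i$. Lévy's maximal inequality removes the supremum over $y$ at the cost of a factor of two. The contraction inequality, applied to $\sin$ and $\cos-1$, bounds the result by
$$Cn^{-1}\Big(\mathrm E\Big|\sum\sigma_i\Big|+r\,\mathrm E\Big|\sum\sigma_i\xi_i\Big|\Big)\le C(1+r)\varepsilon .$$
Both inequalities are in Ledoux and Talagrand (1991, Chaps. 2 and 4). Summing over $r=2^l$ with weights $C4^{-l}$ proves (S.2).

*Step 2: the critical values.* For a candidate of dimension $k<p$, generate the reference matrix as $\mathbf R^*=\Pi\mathbf G(\mathbf G^\top\Pi\mathbf G/n)^{-1/2}$, where $\mathbf G$ is $n\times(p-k)$ standard normal. The norm of $\mathbf R^*-\Pi\mathbf G$ is the largest distance from $\sqrt n$ of a singular value of $\Pi\mathbf G$. The projection $I-\Pi$ has rank $k+1$. Hence (G1) gives $\mathrm E\|\mathbf R^*-\mathbf G\|\le C\sqrt p$.

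Replacing $\mathbf R^*$ by $\mathbf G$ changes $\Delta$ by at most $n^{-1/2}\|\mathbf R^*-\mathbf G\|$. After this replacement, (S.2) applies with the $(t_i,y_i)$ fixed and $\xi_i$ formed from $t_i$ and row $i$ of $\mathbf G$. Every reference law thus has mean at most $C\varepsilon$. By Markov's inequality, every subspace that passes has $\Delta\le Cm\varepsilon/\gamma$.

*Step 3: the population statistic.* Put
$$\varphi(u,y)=\mathrm E\{I(Y\le y)e^{\iota u^\top X}\}=e^{-|u|^2/2}\Phi(\beta^\top u,y),$$
and let $\hat\varphi$ be its empirical version based on the $z_i$. We have $\mathbb P_n|u^\top(z-x)|\le|u|(\|S^{1/2}-I\|+|\bar x|)$. With (S.2), this gives $\sup_{u,y} w(u)|\hat\varphi-\varphi|=O_P(\varepsilon)$.

For $P=\alpha\alpha^\top$, we can write
$$\Delta(\mathcal L)=\sup_{u,y}w(u)\big|\hat\varphi(u,y)-e^{-|(I-P)u|^2/2}\hat\varphi(Pu,y)\big|.$$
Since $w(u)\le w(Pu)$, this is within $O_P(\varepsilon)$, uniformly in $\mathcal L$, of
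$$\Delta_0(P)=\sup_{u,y}w(u)e^{-|u|^2/2}\,|\Phi(\beta^\top u,y)-\Phi(\beta^\top Pu,y)|.$$

*Step 4: identification.* Let $\omega=\|(I-P)\beta\|$. We show that $\omega\le C\Delta_0(P)$, with $C$ depending only on the link.

Suppose $\omega>0$, and take a unit vector $v$ with $\beta^\top(I-P)\beta v=\omega^2v$. For $0\le s\le1$, the vectors
$$u=\beta a,\qquad u'=\beta a+s(I-P)\beta v/\omega$$
satisfy $Pu=Pu'$, $|u'-u|=s$, and $\beta^\top u'=a+s\omega v$. Therefore
$$|\Phi(a+s\omega v,y)-\Phi(a,y)|\le C_r\Delta_0(P)\qquad(|a|\le r+1),$$
where $C_r$ depends only on $r$. Adding at most $\lceil1/\omega\rceil\le2/\omega$ such increments gives
$$|\Phi(a+sv,y)-\Phi(a,y)|\le2C_r\Delta_0(P)/\omega\qquad(|a|\le r,\ 0\le s\le1).$$
By Lemma S1(a), each unit $v$ admits a triple $(a,s,y)$ with $0\le s\le1$ that makes the left side positive. By continuity in $v$ and compactness, finitely many triples suffice for all unit $v$, with a common positive lower bound. Choosing $r$ to cover these triples proves the claim.

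Finally, $P$ projects onto $S^{1/2}\mathcal L$, so $\|P-P_{\mathcal L}\|=O_P(\varepsilon)$ uniformly. Hence $\|(I-P_{\mathcal L})\beta\|=O_P(m\varepsilon)$, uniformly over the subspaces that pass. This norm equals one if $\dim\mathcal L<d$. If $\dim\mathcal L=d$ and the norm is below one, then $\mathcal L=\mathcal L_H$ and the norm equals $\|H\|(1+\|H\|^2)^{-1/2}$. The lemma follows because $m\to\infty$ and $m\varepsilon\to0$. ∎

### S5. The estimated information

A superscript $\circ$ denotes a quantity computed with $b=\beta$ and with every bin as a separate slice. The quantities $t_i^\circ$, $\theta^\circ$, $\psi_i^\circ$, $\Pi^\circ$, and $M^\circ$ depend only on the $(T_i,y_i)$, so they are independent of $\mathbf W$. Note that $\|t^\circ-T\|_n=O_P(n^{-1/2})$. Put
$$\Lambda=n^{-1}\boldsymbol\Psi^{\circ\top}\Pi^\circ\boldsymbol\Psi^\circ,\qquad V_n=(M^\circ)^{-1}\Lambda(M^\circ)^{-1}.$$

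**Lemma S4.** *The matrix $M^\circ$ is nonsingular with probability tending to one, and both $(M^\circ)^{-1}$ and $V_n$ converge in probability to $V$.*

*Proof. Upper bound.* Fix $g\in\mathcal G_0$. For large $n$, its pieces are linear combinations of the components of $h$. In (3.1), give each bin the coefficients that $g$ has at the smallest response in that bin. The resulting function agrees with $g$ outside a bounded number of bins, each containing at most the mesh fraction of the sample. The ridge term is $O(1/m)$. The functions $g$, $tg$, and $\nabla g$ are bounded and Lipschitz in $t$. The law of large numbers therefore gives, simultaneously for all $v$,
$$v^\top M^\circ v\ge2v^\top b_n(g)-c_n(g),$$
where $b_n(g)\to\mathrm E(Tg-\nabla g)$ and $c_n(g)\to\mathrm Eg^2$ in probability.

Every subsequence has a further subsequence along which these limits hold almost surely for the countable family in Lemma S1(b). Along it,
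$$v_n\to v\quad\text{implies}\quad\liminf v_n^\top M^\circ v_n\ge\mathcal I(v).$$
By Lemma 1 and compactness of the unit sphere, the smallest eigenvalue of $M^\circ$ is eventually bounded away from zero.

For fixed $w\in\mathbb R^d$, the vectors $v_n=(M^\circ)^{-1}w$ are then bounded, and $w^\top(M^\circ)^{-1}w=2w^\top v_n-v_n^\top M^\circ v_n$. Passing to limit points and using (2.3), we conclude that
$$w^\top(M^\circ)^{-1}w\le w^\top Vw+o_P(1).\tag{S.3}$$

*Lower bound.* Keep $v_n=(M^\circ)^{-1}w$, and put $\tilde h(t)=(h(t)^\top,1,t^\top)^\top$. The entries of $\Pi^\circ\boldsymbol\Psi^\circ v_n$ are the values at $(t_i^\circ,y_i)$ of a function $g$ that equals $\kappa_j^\top\tilde h(t)$ in bin $j$, where $\max_j|\kappa_j|=O_P(m^C)$.

Because $\mathbb P_nt^\circ=0$ and $\mathbb P_nt^\circ t^{\circ\top}=I$, subtracting an affine function of $t$ does not change $\mathbb P_n(t^\circ g-\nabla g)$. This average therefore equals $M^\circ v_n=w$, while $\mathbb P_ng^2=w^\top V_nw$. For $v\in\mathcal D$, it follows that
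$$2v^\top w-w^\top V_nw=\sum_jf_j(2\kappa_j^\top\tilde a_jv-\kappa_j^\top\tilde\Gamma_j\kappa_j),\tag{S.4}$$
where $\tilde a_j$ and $\tilde\Gamma_j$ are the averages of Section 3 over bin $j$, formed with $\tilde h$.

In these averages, first replace $t_i^\circ$ by $T_i$. The summands are locally Lipschitz with constant $m^C(1+|t|)$, so by the Cauchy–Schwarz inequality, (S.4) changes by $O_P(m^Cn^{-1/2})$.

Next, replace each summand by its conditional expectation given $y_i$. Given the responses, the bins are fixed and the $T_i$ are independent. The conditional mean of the $f_j$-weighted sum of the norms of the errors is at most
$$\frac{m^C}n\sum_j\Big\{\sum_{i\in\text{bin }j}\mathrm E(1+|T_i|^4\mid y_i)\Big\}^{1/2}=O_P\{m^C(K/n)^{1/2}\}.$$
Thus both replacements together change (S.4) by $o_*$.

Apply (S.1) to the components of $\tilde h$ multiplied by bounded functions of $y$. For almost every $y$, simultaneously for all $g=\kappa^\top\tilde h$,
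$$\mathrm E\{2v^\top(Tg-\nabla g)-g^2\mid Y=y\}=\mathrm E(2\psi_vg-g^2\mid Y=y)\le\mathrm E(\psi_v^2\mid Y=y).$$
Hence (S.4) is at most $\mathbb P_n\mathrm E(\psi_v^2\mid Y)+o_*=\mathcal I(v)+o_P(1)$. Taking $v=Vw$ gives
$$w^\top V_nw\ge w^\top Vw-o_P(1).\tag{S.5}$$

By (3.2), $\Lambda\le M^\circ$, so $V_n\le(M^\circ)^{-1}$. Now (S.3), (S.5), and polarization finish the proof. ∎

### S6. Uniform linearization and proof of Theorem 2

For the candidate $\mathcal L_H$, use the basis $(I_d,H^\top)^\top$ and the scheme (4.1). Define
$$U=n^{-1}\mathbf W^\top\Pi\boldsymbol\Psi,\qquad \Omega=n^{-1}\mathbf W^\top\Pi\mathbf W,\qquad A=\mathbb P_nWt^\top,$$
and $U^\circ=n^{-1}\mathbf W^\top\Pi^\circ\boldsymbol\Psi^\circ$. The selected scheme can jump as $H$ varies, and for $H\ne0$ it depends on $\mathbf W$. The next lemma controls both effects.

**Lemma S5.** *Uniformly over $H\in\mathcal N$,*
$$U=U^\circ-HM^\circ+\varepsilon o_*,\qquad \hat M=M^\circ+o_*,\qquad \Omega=I+o_*,\qquad A=o_* .$$

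*Proof.* Every bound below is uniform over $\mathcal N$.

*Step 1: the indices.* Let $\Sigma_H$ be the sample covariance of $T_i+H^\top W_i$. Then $\Sigma_0-I=O_P(n^{-1/2})$ and $\Sigma_H-\Sigma_0=O_P(m^4\varepsilon^2)$. We have $t_i=t_i^\circ+H^\top W_i+\delta_i$, where
$$\delta_i=(\Sigma_H^{-1/2}-\Sigma_0^{-1/2})(T_i-\bar T)+(\Sigma_H^{-1/2}-I)H^\top W_i-\Sigma_H^{-1/2}H^\top\bar W .$$
Therefore
$$\|\delta\|_n=\varepsilon o_*,\qquad\|t-t^\circ\|_n=O_P(m^2\varepsilon),\qquad A=\mathbb P_nWt^{\circ\top}+H+\varepsilon o_*.\tag{S.6}$$
In particular, $A=O_P(m^2\varepsilon)$ and $\Omega=\mathbb P_nWW^\top-\bar W\bar W^\top-AA^\top=I+o_*$.

*Step 2: the coefficients.* At $H$, let $\theta_i$ be the coefficient matrix fitted to the bin of observation $i$, and let $\vartheta_i$ be the one fitted to its selected slice. The Lipschitz bounds of Section S3, the bound $\|(\Gamma+I/m)^{-1}\|\le m$, and Jensen's inequality within bins give
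$$\|\theta-\theta^\circ\|_n\le m^C\|t-t^\circ\|_n.$$

Consider the following concave quadratic in $D\times d$ matrices $c_j$, one for each bin:
$$L(c)=\sum_jf_j\operatorname{trace}\{2a_j^\top c_j-c_j^\top(\Gamma_j+I/m)c_j\}.$$
Its maximizer is $\theta$, and its maximum is the trace for the finest scheme. Also, $L(\vartheta)=\operatorname{trace}\hat M$. Strong concavity and the optimality in (4.1) imply
$$m^{-1}\|\vartheta-\theta\|_n^2\le L(\theta)-L(\vartheta)\le dDK\log n/n .$$
Consequently,
$$\|\vartheta-\theta^\circ\|_n=m^CO_P\{\varepsilon+(K\log n/n)^{1/2}\}=o_*.\tag{S.7}$$
It follows that $\|\psi-\psi^\circ\|_n=o_*$. Since $\hat M=\mathbb P_n\{h(t)t^\top-\nabla h(t)\}^\top\vartheta$, we also obtain $\hat M=M^\circ+o_*$.

*Step 3: the scores.* Put $J_i=\theta_i^{\circ\top}\nabla h(t_i^\circ)$, and write
$$\psi_i=\psi_i^\circ+(\vartheta_i-\theta_i^\circ)^\top h(t_i^\circ)+J_iH^\top W_i+e_i'+e_i'',\tag{S.8}$$
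where $e_i'=\vartheta_i^\top\{h(t_i)-h(t_i^\circ+H^\top W_i)\}$. Taylor's theorem gives $|e_i''|\le c_i|H^\top W_i|$, with
$$c_i=m^C\{\min(1,|H^\top W_i|)+\|\vartheta_i-\theta_i^\circ\|\}.$$
We bound the contributions of the last four terms of (S.8) to $\mathbb P_nW\psi^\top$.

The first of these, viewed as an $n\times d$ matrix, has its columns in a subspace $\mathcal E$ of dimension at most $KD$. This subspace is spanned by the features $h_\nu(t_i^\circ)$ multiplied by bin indicators. It does not depend on $H$ or $\mathbf W$, so (G1) gives $\|P_{\mathcal E}\mathbf W\|=O_P(\sqrt q+\sqrt{KD})$. By (S.7), the contribution is
$$m^CO_P\big[\{\varepsilon+(K/n)^{1/2}\}\{\varepsilon+(K\log n/n)^{1/2}\}\big]=\varepsilon o_*,$$
because $K/n\le Cn^{-1/2-\eta}\le C\varepsilon n^{-\eta}$.

The matrices $J_i$ are bounded by $m^C$ and independent of $\mathbf W$. Applying (G2) to each of their $d^2$ entries gives
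$$\mathbb P_nWW^\top HJ^\top=H\,\mathbb P_nJ^\top+\varepsilon o_*.$$

By (S.6), $\|e'\|_n=\varepsilon o_*$. Since $\|\mathbf W\|=O_P(\sqrt n)$, this term contributes $\varepsilon o_*$.

Finally, $0\le c_i\le m^C$ and $\mathbb P_nc=o_*$. The Cauchy–Schwarz inequality and Lemma S2 give
$$\|\mathbb P_nWe''^\top\|\le\sup_{|u|=1}\mathbb P_n\,c\,|u^\top W|\,|H^\top W|\le\|\mathbb P_ncWW^\top\|\,\|H\|_F=\varepsilon o_* .$$

Altogether,
$$\mathbb P_nW\psi^\top=\mathbb P_nW\psi^{\circ\top}+H\,\mathbb P_nJ^\top+\varepsilon o_*.\tag{S.9}$$

*Step 4: the projection.* We have $U=\mathbb P_nW\psi^\top-\bar W\bar\psi^\top-A\,\mathbb P_nt\psi^\top$. The averages $\bar\psi$ and $\mathbb P_nt\psi^\top$ are bounded by $m^C$, and differ by $o_*$ from their $\circ$ versions. Substituting (S.6) and (S.9) gives
$$U=U^\circ-H\,\mathbb P_n(t^\circ\psi^{\circ\top}-J^\top)+\varepsilon o_* .$$
The average in this expression is exactly $M^\circ$. ∎

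*Proof of Theorem 2.* Part (i) follows from Theorem 1 and Lemma S3.

For (ii), put $H^*=U^\circ(M^\circ)^{-1}$. Given the $(T_i,y_i)$, the rows of $\sqrt nH^*$ are independent $N(0,V_n)$. Enlarging the probability space if necessary, Lemma S4 gives
$$\sqrt nH^*=\Xi V_n^{1/2}=\Xi V^{1/2}+o_P(\sqrt q).\tag{S.10}$$
By Lemmas S4 and S5, uniformly over $\mathcal N$,
$$G:=\Omega^{-1}U\hat M^{-1}=H^*-H+\varepsilon o_*.\tag{S.11}$$

The matrices $\mathbf R$ and $\Pi\mathbf W$ have the same column space. The sample indices of the update (4.2) are therefore the rows of
$$\mathbf T+P_{\mathbf R}\boldsymbol\Psi\hat M^{-1}=\mathbf T+\Pi\mathbf WG.$$
Up to an additive constant, they equal $N(T_i+H^\top W_i)+G^\top W_i$, where $N=(I-G^\top A)\Sigma_H^{-1/2}=I+o_*$. Since $S$ is nonsingular, the updated subspace is $\mathcal L_{H^+}$ with
$$H^+=H+G(N^{-1})^\top=H^*+\varepsilon o_* .$$

With probability tending to one, the pilot lies in $\mathcal N$, by Lemma S3 or by assumption. Hence $\hat H=H^*+\varepsilon o_*$. Since $p\le(d+1)q$, (S.10) proves (4.3). It follows that
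$$n\ell(\hat{\mathcal L})/q=\|\Xi V^{1/2}\|_F^2/q+o_P(1).$$
The leading term has mean $\operatorname{trace}(V)$ and variance $2\operatorname{trace}(V^2)/q$. This gives the rest of (ii).

For (iii), Lemma S3 restricts attention to $H\in\mathcal N$. By (3.2), the matrix $n^{-1}\Pi\boldsymbol\Psi\hat M^{-1}\boldsymbol\Psi^\top\Pi$ has eigenvalues at most one, so it is bounded above by $P_{\Pi\boldsymbol\Psi}$. Therefore
$$Q(\mathcal L_H)\ge\|F\|_F^2,\qquad F=\sqrt n\,\Omega^{-1/2}U\hat M^{-1/2}.$$

The reference law of $Q$ is stochastically largest when $\Pi\boldsymbol\Psi$ has rank $d$. In that case, it is the law of $n\operatorname{trace}\{\mathbf G_1^\top\mathbf G_1(\mathbf G^\top\mathbf G)^{-1}\}$, where $\mathbf G$ is $(n-d-1)\times d$ standard normal and $\mathbf G_1$ consists of its first $q$ rows. This variable is $\{1+o_P(1)\}$ times a $\chi^2_{qd}$ variable. Considering subsequences on which $q$ is constant or tends to infinity, we find that all critical values are at most $\chi^2_{qd,1-\gamma}+o(q)$.

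For members of $\mathcal C_d$, we thus have $\|F\|_F^2\le\chi^2_{qd,1-\gamma}+o(q)$. By (S.11),
$$\sqrt n(\hat H-H)=\Omega^{-1/2}F\hat M^{-1/2}+o_P(\sqrt q)=FV^{1/2}+o_P(\sqrt q),$$
uniformly. Shrinking $F$ by $o(\sqrt q)$ and changing its sign proves (iii). ∎

### S7. Proof of Theorem 3

Let $O$ be uniformly distributed and independent of the $(Z_i,y_i)$, where $Z_i=(T_i^\top,W_i^\top)^\top$. After a rotation of $T$, we may assume that $V=\operatorname{diag}(v_1,\dots,v_d)$.

Fix $a$ with $v_a>0$, so that $e_a\in\mathcal D$ and $\mathcal I(e_a)=1/v_a$. For $1\le j\le q$, put $j'=d+j$ and
$$A_j=e_{j'}e_a^\top-e_ae_{j'}^\top,\qquad s_j=\sum_{i=1}^nW_{ij}\,\psi_{e_a}(T_i,y_i).$$
Then $\mathrm Es_j^2=n/v_a$.

*Step 1: an integration-by-parts identity.* Let $F$ be a bounded measurable function of the data $(OZ_i,y_i)_{i\le n}$ with values in the symmetric $p\times p$ matrices, and put $B=O^\top FO$. We claim that, for every continuously differentiable real function $g$,
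$$\mathrm E\{g(B)s_j\}=-\mathrm E\Big\{\frac{d}{ds}\,g(e^{-sA_j}Be^{sA_j})\Big|_{s=0}\Big\}.\tag{S.12}$$

Suppose first that $F$ is smooth with compact support, and write $B=B(O,Z)$. We have
$$B(Oe^{sA_j},e^{-sA_j}Z)=e^{-sA_j}B(O,Z)e^{sA_j}.$$
The invariance of the law of $O$ gives $\mathrm Eg\{B(O,e^{-sA_j}Z)\}=\mathrm Eg(e^{-sA_j}Be^{sA_j})$. With $G=g(B)$, the derivative of the left side at zero is
$$\sum_i\mathrm E\Big(W_{ij}\frac{\partial G}{\partial T_{ia}}-T_{ia}\frac{\partial G}{\partial W_{ij}}\Big)
=\sum_i\mathrm E\Big\{W_{ij}\Big(\frac{\partial G}{\partial T_{ia}}-T_{ia}G\Big)\Big\}=-\mathrm E(Gs_j).$$
The first equality is Gaussian integration by parts. The second is (S.1), applied conditionally on everything except $(T_i,y_i)$.

A general $F$ is a limit in probability of uniformly bounded smooth functions with compact support. Both sides of (S.12) pass to the limit, because $s_j\in L^2$.

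*Step 2: application to an estimator.* Take $F=P_{\tilde{\mathcal L}}$. Then $B$ is a projection of rank $d$, and the loss is $\ell=\sum_jB_{j'j'}$. Put $\rho_a=\sum_jB_{j'a}^2$. Since $B^2=B$ and $\operatorname{trace}(B)=d$, we have $B_{aa}\ge1-\ell$ and $\sum_{a\le d}\rho_a\le\ell$.

Under the conjugation in (S.12), the derivatives of $B_{j'a}$ and $\ell$ are $B_{j'j'}-B_{aa}$ and $-2B_{j'a}$, respectively. Let $\chi:\mathbb R\to[0,1]$ be continuously differentiable. Apply (S.12) with $g(B)=B_{j'a}\chi(\ell)$, sum over $j$, and use the Cauchy–Schwarz inequality. This gives
$$\mathrm E\big[\chi(\ell)(qB_{aa}-\ell)+2\chi'(\ell)\rho_a\big]\le\big[(qn/v_a)\,\mathrm E\{\chi(\ell)^2\rho_a\}\big]^{1/2}.\tag{S.13}$$
Note that $qB_{aa}-\ell\ge q(1-2\ell)$. With $\chi\equiv1$, we obtain $\mathrm E\rho_a\ge(qv_a/n)(1-2\rho)_+^2$. Summing over $a$ proves (4.4).

*Step 3: truncation.* Choose $\chi$ equal to one below $\lambda q/(2n)$ and zero above $\lambda q/n$, with $|\chi'|\le3n/(\lambda q)$. Put $\mathcal R=\mathrm E\min(n\ell/q,\lambda)$ and $\pi=P\{\ell>\lambda q/(2n)\}$, so that $\pi\le2\mathcal R/\lambda$. The left side of (S.13) is at least
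$$q(1-\pi-2\lambda q/n)-6\pi\ge q(1-14\mathcal R/\lambda-2\lambda q/n).$$
Moreover, $\chi(\ell)^2\sum_a\rho_a\le\min(\ell,\lambda q/n)$. Summing over $a$ yields
$$\mathcal R\ge\operatorname{trace}(V)\,(1-14\mathcal R/\lambda-2\lambda q/n)_+^2 .$$
Either $\mathcal R\ge\operatorname{trace}(V)$, or we may replace $\mathcal R$ by $\operatorname{trace}(V)$ on the right. The maximum risk is at least the average risk $\mathcal R$. Letting $n\to\infty$ and then $\lambda\to\infty$ proves (4.5). ∎
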